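# A Short Proof of Reconstruction for Depth-4 Multilinear Circuits with Top Fan-in 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Gupta, Kayal and Lokam (STOC 2012) that a multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuit of size $s$ on $n$ variables can be reconstructed from blackbox access in randomized time $\mathrm{poly}(n,s)$, over any field. The proof rests on the fact that a sum of two coprime multilinear products of $s$-sparse polynomials is irreducible once one of the products has more than $s^2$ monomials. This removes the need for a set-multilinear subroutine and for any comparison of the two product gates' partitions. One of two explicit formulas gives the larger gate.

We also prove that the hidden circuit is unique, at a sparsity threshold that is optimal within a factor of two, and we remove the hypothesis on the fan-in of the product gates.

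## 1 Introduction

In the reconstruction problem we may evaluate an unknown polynomial $f\in\mathbb F[x_1,\dots,x_n]$ at points of our choice, and we must find a small circuit for it. Algorithms were first found for sparse polynomials (see [KS01]) and for depth-3 circuits of bounded top fan-in [Shp09, KS09]. The first result at depth 4 is due to Gupta, Kayal and Lokam [GKL12], who treated multilinear circuits with two product gates. Volkovich [Vol15, Vol17] derandomized that result by building on their algorithm with deterministic factoring routines. Bhargava, Saraf and Volkovich [BSV20] handled every constant top fan-in, in time quasipolynomial in $n$, $s$ and $|\mathbb F|$.

The algorithm of [GKL12] passes through many cases. It compares the variable sets of the two gates, then their partitions into factors, and then the partition of their sum. It has a five-step subroutine for completing the circuit from one factor, and a further subroutine, adapted from depth 3, for set-multilinear circuits. In this work we replace this analysis by a single dichotomy. We use the same general tools (identity testing, blackbox factoring and sparse interpolation), together with Shearer's inequality. Everything else is proved here.

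### 1.1 Depth-4 multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuits

Let $\|g\|$ denote the number of monomials of $g$. We call $g$ *$s$-sparse* if $\|g\|\le s$, and *$s$-dense* otherwise. Throughout, $s\ge2$ and *factor* means irreducible factor. An *$s$-product* is a nonzero multilinear polynomial all of whose factors are $s$-sparse. Nonzero constants are included.

A multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuit $C$ of size $s$ expresses its output as a sum of two $s$-products. Taking out their gcd, we write

$$f=G\cdot(T_1+T_2),\qquad \gcd(T_1,T_2)=1,\qquad \|T_1\|\ge\|T_2\|. \tag{1}$$

Put $\mathrm{sim}(C)=T_1+T_2$ and $\|C\|=\|T_1\|$. As in [GKL12], to *output $C$* means to list the factors of $G$, $T_1$ and $T_2$, up to order and rescaling, so that (1) holds.

**Theorem 1.** *Let $f\in\mathbb F[x_1,\dots,x_n]$ be computed by a multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuit $C$ of size $s$, and let $c_{\max}$ bound the bit length of the coefficients of $f$. There is a randomized algorithm that takes $n$, $s$ and a blackbox for $f$, runs in time $\mathrm{poly}(n,s,c_{\max})$, and with high probability outputs a multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuit for $f$. If $\|C\|>2s^4$, this circuit is $C$. Queries from a polynomial-sized extension field are allowed when $|\mathbb F|<n^5$.*

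This contains Theorem 1 of [GKL12], which assumes that $\|C\|>4s^4$ and that both product gates have fan-in at least 3.

### 1.2 Basic idea and approach

1. **The sum $h=T_1+T_2$ is irreducible.** Factoring $f$ therefore separates $G$ from $h$. Moreover, $\Delta_{xy}(h)=h\,\partial_x\partial_yh-\partial_xh\,\partial_yh$ is nonzero for all distinct variables $x,y$ of $h$.

2. **Factoring the polynomials $\Delta_{xy}(h)$ finds almost every factor of the gates.** A factor $P$ of one gate can be missed only if all variables outside $P$ lie in a single factor of the other gate.

3. **Either outcome gives $T_1$.** We always find some factor $Q$ of $T_2$. Take a variable of $Q$, and let $P$ be the factor of $T_1$ containing it. If $P$ was found, Cramer's rule gives $T_1$. If $P$ was missed, the dense polynomial $T_1/P$ has all its variables in one sparse factor of $T_2$. Taking the coefficient of a suitable monomial then annihilates $T_2$ and exposes $T_1$.

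Several ingredients come from earlier work and are reproved below. The operator $D_x$ is from [KMSV10, SV11], and $\Delta_{xy}$ is the commutator of [SV10]. From [GKL12] we take the use of $\Delta_{xy}$ to expose factors, the Cramer's rule step (their Lemma 13), the search for a missing monomial among small subproducts (in their Lemma 12), and a density inequality (their Lemma 10). The method of Section 3, which sets to zero a factor chosen by Shearer's inequality, is due to Saraf and Volkovich [SV11]. They used it to bound the gates of simple minimal $k$-term identities by $s^{O(k^2)}$.

What we add is a sharp form of this method, the resulting irreducibility and uniqueness statements, the dichotomy in step 3, and the search in Section 4.4. The algorithm of [GKL12] stops at the first circuit that passes an identity test. Our uniqueness theorem shows that a circuit passing our test must be $C$.

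## 2 Preliminaries

**Notation.** We write $\mathsf{var}(g)$ for the set of variables occurring in $g$, and logarithms are to base 2. The factors of a multilinear polynomial have disjoint variable sets, and sparsity is multiplicative over variable-disjoint products. Hence a divisor of a nonzero multilinear $g$ has at most $\|g\|$ monomials.

For a monomial $\mu$ of a multilinear polynomial $W$, let $[\mu]_W\,g$ be the coefficient of $\mu$ when $g$ is viewed as a polynomial in $\mathsf{var}(W)$. At most $\|g\|$ of these coefficients are nonzero.

We use four standard results.

**Lemma 1** (Identity testing [DL78, Zip79, Sch80]). *A nonzero polynomial of degree $d$ vanishes at a uniformly random point of $S^n$, for finite $S\subseteq\mathbb F$, with probability at most $d/|S|$.*

**Lemma 2** (Blackbox factoring [Kal89, KT90]). *From a blackbox for a nonzero $n$-variate polynomial of degree $d$, blackboxes for its factors, with their multiplicities, can be computed in randomized time polynomial in $n$, $d$ and the bit length of its coefficients.*

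As in [GKL12], the use of Lemma 2 presupposes univariate factoring over $\mathbb F$. This takes randomized polynomial time over finite fields and over $\mathbb Q$, for example.

**Lemma 3** (Sparse interpolation [KS01]). *A $t$-sparse $n$-variate polynomial of degree $d$ can be recovered from a blackbox in time polynomial in $n$, $d$, $t$ and the bit length of its coefficients, using a polynomial-sized extension if $\mathbb F$ is small.*

**Lemma 4** (Shearer's inequality [CGFS86]). *If $\mathcal F$ is a family of subsets of a finite set and $S_1,\dots,S_r$ are disjoint, then $\prod_i|\{F\setminus S_i:F\in\mathcal F\}|\ge|\mathcal F|^{r-1}$, provided $\mathcal F$ is nonempty.*

**Blackbox operations.** Interpolation followed by an identity test decides whether a blackbox is $t$-sparse. After factoring, we can therefore recognize an $s$-product and list its factors. To evaluate an exact quotient at a point, restrict to a random line through the point and divide the resulting univariate polynomials. To evaluate $[\mu]_W\,g$ for multilinear $g$, set the variables of $\mu$ to $z$ and the rest of $\mathsf{var}(W)$ to $0$, and interpolate the coefficient of $z^{\deg\mu}$.

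### 2.1 The operators $D_x$ and $\Delta_{xy}$

For multilinear $P,Q$ and distinct variables $x,y$, define

$$D_x(P,Q)=Q\,\partial_xP-P\,\partial_xQ,\qquad \Delta_{xy}(P)=P\,\partial_x\partial_yP-\partial_xP\,\partial_yP.$$

The operator $D_x$ is bilinear and alternating.

**Lemma 5.** *Let $P,Q$ be nonzero multilinear polynomials.*

1. *$\|D_x(P,Q)\|\le\|P\|\,\|Q\|$, and $D_x(RP,Q)=R\,D_x(P,Q)$ if $x\notin\mathsf{var}(R)$.*
2. *If $x\in\mathsf{var}(Q)$, then $D_x(P,Q)=0$ iff the factor of $Q$ containing $x$ divides $P$.*
3. *$\Delta_{xy}(P)\ne0$ iff some factor of $P$ contains both $x$ and $y$.*

*Proof.* Writing $P=P_1x+P_0$ and $Q=Q_1x+Q_0$ gives $D_x(P,Q)=P_1Q_0-P_0Q_1$, which proves part 1.

For part 2 we may then assume that $Q$ is irreducible. If $P=RQ$, then $D_x(P,Q)=R\,D_x(Q,Q)=0$. Conversely, $D_x(P,Q)=0$ gives $Q\mid P\,\partial_xQ$, and $\partial_xQ$ is nonzero of smaller degree than $Q$.

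For part 3, if no factor contains both variables, then $P=UV$ with $y\notin\mathsf{var}(U)$ and $x\notin\mathsf{var}(V)$, and the two terms of $\Delta_{xy}(P)$ cancel. Otherwise $P=RQ$ with $Q$ irreducible and containing both, and $\Delta_{xy}(P)=R^2\Delta_{xy}(Q)$. This is nonzero because $Q\nmid\partial_xQ\,\partial_yQ$. ∎

**Small fields.** By part 3, irreducible multilinear polynomials remain irreducible over extensions. We may thus compute in an extension of sufficiently large size $\mathrm{poly}(n,s)$, since factors scaled to have leading coefficient 1 are unchanged.

If $|\mathbb F|\ge n^5$, queries to this extension can be simulated over $\mathbb F$. A point over an extension of degree $e$ is a tuple of univariate polynomials of degree less than $e$, so the value of $f$ there can be interpolated from $ne$ queries. We may assume $s\le2^n$, so $e=O(n)$ suffices. (For bounded $n$, read off $f$ from its values on $\{0,1\}^n$.)

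## 3 Irreducibility and Uniqueness for Multilinear $\Sigma\Pi\Sigma\Pi(2)$ Circuits

In this section we prove that $\mathrm{sim}(C)$ is irreducible and that it determines the two gates. All statements hold over every field.

**Theorem 2.** *Let $A,B,A',B'$ be $s$-products with $A+B=A'+B'$ and $\gcd(A,B)=\gcd(A',B')=1$. If $\|A\|,\|A'\|>2s^4$, then $\{A,B\}=\{A',B'\}$.*

### 3.1 Working modulo an irreducible polynomial

Let $Q$ be irreducible and multilinear, let $S=\mathsf{var}(Q)$, and let $\mathbb K$ be the fraction field of $\mathbb F[S]/(Q)$. Reducing $g$ modulo $Q$ gives a polynomial $\bar g$ over $\mathbb K$ in the variables outside $S$. This map is a ring homomorphism with kernel $(Q)$. It commutes with $D_x$ for $x\notin S$ and never increases sparsity. In particular, it takes an $s$-product to an $s$-product or to zero.

For $s$-products $A,B$, put $\delta(A,B)=\|A/\gcd(A,B)\|$. Replacing $A$ by a divisor cannot increase $\delta(A,B)$.

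**Lemma 6.** *Let $A,B$ be $s$-products and let $t\ge s$.*

1. *Let $Q_1,\dots,Q_r$, with $r\ge1$, be variable-disjoint irreducible multilinear polynomials not dividing $A$. If $\|A\|\le t^r$, then $\|\bar A\|\ge\|A\|/t$ modulo some $Q_i$.*
2. *If $Q\nmid AB$ and $\|\bar A\|\ge\|A\|/t$ modulo $Q$, then $\delta(\bar A,\bar B)\ge\delta(A,B)/(st)$.*

*Proof.* For part 1, let $S_i=\mathsf{var}(Q_i)$. If some factor $P$ of $A$ contains all of some $S_i$, then $\|\bar A\|\ge\|A/P\|\ge\|A\|/s$ modulo $Q_i$. Otherwise, view each factor of $A$ as a polynomial with coefficients in $\mathbb F[S_i]$. Every nonzero coefficient misses a variable of $Q_i$, and so stays nonzero modulo $Q_i$. The monomials of $\bar A$ are then exactly those obtained from the monomials of $A$ by deleting the variables in $S_i$. By Lemma 4, for some $i$ there are at least $\|A\|^{1-1/r}\ge\|A\|/t$ of them.

For part 2, dividing $A$ and $B$ by their gcd changes neither value of $\delta$ and cannot increase $\|A\|/\|\bar A\|$. So assume they are coprime. Say that factors $P$ of $A$ and $R$ of $B$ *collide* if $\bar P$ and $\bar R$ share a factor. If $x$ is a variable of the shared factor, Lemma 5(2) gives $D_x(\bar P,\bar R)=0$ and $D_x(P,R)\ne0$. Thus $D_x(P,R)$ is a nonzero multiple of $Q$, and

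$$S\subseteq\mathsf{var}(P)\cup\mathsf{var}(R)\quad\text{whenever $P$ and $R$ collide.}\tag{2}$$

Suppose some factor $P$ of $A$ contains $S$. The reduction leaves $A/P$ unchanged. By (2), its factors can collide only with a factor of $B$ containing $S$, and there is at most one of those. Hence $\delta(\bar A,\bar B)\ge\|A/P\|/s\ge\|A\|/s^2$.

Now suppose no factor of $A$ contains $S$, so that every colliding factor of $B$ meets $S$. If at most one factor of $B$ collides, then $\delta(\bar A,\bar B)\ge\|\bar A\|/s\ge\|A\|/(st)$. Otherwise, distinct factors $R_1,R_2$ of $B$ collide with factors $P_1,P_2$ of $A$. Since $R_1$ and $R_2$ are variable-disjoint, (2) gives $S\subseteq\mathsf{var}(P_1)\cup\mathsf{var}(P_2)$, and so $P_1\ne P_2$. Since both $R_1$ and $R_2$ meet $S$, no factor of $B$ contains $S$. Thus $A/(P_1P_2)$ is unchanged by the reduction and, by (2), has no colliding factor. Again $\delta(\bar A,\bar B)\ge\|A\|/s^2$. ∎

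### 3.2 Irreducibility of $\mathrm{sim}(C)$

**Lemma 7.** *Let $A,B$ be coprime $s$-products with $\|A\|>s^2$. Then $h=A+B$ is irreducible and $s$-dense, and $\mathsf{var}(h)=\mathsf{var}(A)\cup\mathsf{var}(B)$.*

*Proof.* The polynomial $h$ is nonzero and coprime to $AB$. Suppose it has two factors $Q_1,Q_2$. Lemma 6 with $t=\sqrt{\|A\|}>s$ gives $\delta(\bar A,\bar B)\ge t/s>1$ modulo one of them. This is impossible, since $\bar A=-\bar B$. So $h$ has at most one factor.

If $h$ were $s$-sparse, the same argument would apply to the coprime $s$-products $A$ and $-h$. Their sum $-B$ would have at most one factor, giving $\|A\|\le\|h\|+\|B\|\le2s\le s^2$. Hence $h$ is $s$-dense, and so irreducible.

Finally, suppose a variable $x$ cancels in $A+B$. Let $P$ and $R$ be the factors of $A$ and $B$ containing it. Then $(A/P)\,\partial_xP=-(B/R)\,\partial_xR$, so $A/P$ divides $\partial_xR$. This gives $\|A\|\le s^2$, a contradiction. ∎

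### 3.3 Proof of Theorem 2

Write $A=KU$ and $A'=KU'$ with $K=\gcd(A,A')$. By symmetry, assume that $U'$ has $r$ factors and $U$ has at most $r$. If $r=0$, then $A'=cA$ for a scalar $c$, and $B'=(1-c)A+B$. Since $B'$ has no $s$-dense factor, Lemma 7 forces $c=1$, and we are done.

Let $r\ge1$. Since $\|U\|\le s^r$, Lemma 6(1) gives a factor $Q$ of $U'$ with $\|\bar U\|\ge\|U\|/s$. As $Q$ shares no variable with $K$, we get $\|\bar A\|\ge\|A\|/s$. Also $Q\nmid B'$, so

$$\bar A+\bar B=\bar B'\ne0.$$

If $Q\nmid B$, Lemma 6(2) gives $\delta(\bar A,\bar B)\ge\|A\|/s^2>s^2$. Dividing by $\gcd(\bar A,\bar B)$ and applying Lemma 7 over $\mathbb K$, we find an $s$-dense factor of the $s$-product $\bar B'$, a contradiction.

Hence $Q\mid B$ and $\bar A=\bar B'$. Lemma 6(2) now gives $\delta(A,B')\le s^2$, so $N=\gcd(A,B')$ has more than $2s^2$ monomials. In particular, $N$ has at least two factors. It divides $A-B'=A'-B$ and is coprime to $H=\gcd(A',B)$, so it divides the multilinear polynomial $g=A'/H-B/H$. If $g\ne0$, then $\|g\|>2s^2$, so one of $A'/H$ and $B/H$ is $s^2$-dense. Lemma 7 then makes $g$ irreducible, contradicting $N\mid g$. Therefore $A'=B$ and $A=B'$. ∎

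## 4 Reconstruction of Multilinear $\Sigma\Pi\Sigma\Pi(2)$ Circuits

Until Section 4.4 we assume $\|C\|>2s^4$. By Lemma 7, $G$ is the product of the $s$-sparse factors of $f$. Factoring $f$ thus gives $G$ and a blackbox for $h=T_1+T_2$. It remains to produce a short list of candidates containing $T_1$, since Theorem 2 lets us recognize a correct one.

### 4.1 Determining factors of the product gates

**Lemma 8.** *Let $P$ be a factor of one of $T_1,T_2$, and let $T$ be the other gate. Suppose $x,y\in\mathsf{var}(h)\setminus\mathsf{var}(P)$ are distinct and no factor of $T$ contains both. Then $P$ is a factor of the nonzero polynomial $\Delta_{xy}(h)$.*

*Proof.* Lemmas 7 and 5(3) give $\Delta_{xy}(h)\ne0$. The derivatives $\partial_x$ and $\partial_y$ preserve the ideal $(P)$, and $h\equiv T\pmod P$. Hence $\Delta_{xy}(h)\equiv\Delta_{xy}(T)=0\pmod P$. ∎

### 4.2 Determining a dense subproduct

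**Lemma 9.** *From a blackbox for a nonzero polynomial $g$ of degree at most $2n$, one can compute in randomized polynomial time a list $\mathrm{Sub}(g)$ of at most $2s^3$ explicit $s^2$-sparse multilinear polynomials with the following property. Whenever $g=AE$, where $A$ is an $s$-dense $s$-product, $E$ is $s^2$-sparse, and $A,E$ are variable-disjoint, some $s$-dense $W\in\mathrm{Sub}(g)$ divides $A$.*

*Proof.* Consider the multilinear factors $R$ of $g$ that satisfy $2\le\|R\|\le s$ and share no variable with $g/R$. Select any $\lfloor3\log s\rfloor+1$ of them, or all if there are fewer. List all $s^2$-sparse products of subsets of the selection.

The factors considered include every non-monomial factor of $A$. At most $2\log s$ of them divide $E$, because sparsity is multiplicative. So the selection contains either all non-monomial factors of $A$ or more than $\log s$ of them. In both cases their product is $s$-dense, and a minimal $s$-dense subproduct is $s^2$-sparse. ∎

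### 4.3 Proof of Theorem 1

**Algorithm:** `RECON`$(n,s,\mathcal O_f)$

**Input:** a blackbox $\mathcal O_f$ for a polynomial of the form (1).

**Output:** a multilinear $\Sigma\Pi\Sigma\Pi(2)$ circuit for $f$.

---

1. If $f=0$, output $0$. Otherwise let $G$ be the product of the $s$-sparse factors of $f$, and let $h=f/G$.

2. Let $\mathcal L$ consist of the constant $1$ and the $s$-sparse multilinear factors of $\Delta_{xy}(h)$, over all distinct $x,y\in\mathsf{var}(h)$.

3. For every $Q\in\mathcal L$ and $x\in\mathsf{var}(Q)$, form the candidates
$$\text{(a)}\quad \frac{P\cdot D_x(h,Q)}{D_x(P,Q)},\qquad\qquad\text{(b)}\quad\frac{W\cdot[\mu]_W\,h}{[\mu]_W\,W},$$
for all $P\in\mathcal L$, all $W\in\mathrm{Sub}(D_x(h,Q))$ and all monomials $\mu$ of $W$.

4. Add the candidates of Section 4.4. (This step is not needed when $T_2$ has two or more factors.)

5. For each candidate $T$, try to write $T$ and $h-T$ explicitly as $s$-products $A'$ and $B'$. If $A',B'$ are coprime, $\|A'\|>2s^4$ and $A'+B'=h$, output $G\cdot(A'+B')$ and stop.

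6. Interpolate the factors of $f$ as $4s^4$-sparse polynomials and output their product.

---

**Running time.** There are $\mathrm{poly}(n,s)$ candidates. Each blackbox is obtained from $\mathcal O_f$ by nesting the routines of Section 2 to bounded depth, so the total time is $\mathrm{poly}(n,s,c_{\max})$. A wrong choice may violate a routine's promise, for instance by asking for an inexact division. We therefore run each routine with a clock and discard the choice if it fails. Such choices cannot cause a wrong output, since Step 5 checks explicit polynomials. The error probability of every call can be made small enough for a union bound.

**Correctness.** By Theorem 2, any circuit output in Step 5 is $C$. It suffices to show that $T_1$ is a candidate. We do this here when $T_2$ has at least two factors, and in Section 4.4 otherwise.

Since $\|T_1\|>s^2$, we can choose three variables from three different factors of $T_1$. Some factor $Q$ of $T_2$ contains at most one of them. Let $y,z$ be two that it omits. Lemma 8 applied to $y,z$ gives $Q\in\mathcal L$.

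Fix $x\in\mathsf{var}(Q)$. Let $P$ be the factor of $T_1$ containing $x$, or $P=1$ if there is none, and put $A=T_1/P$. By Lemma 5, $D_x(T_2,Q)=0$ and

$$D_x(h,Q)=A\cdot D_x(P,Q),\qquad 0<\|D_x(P,Q)\|\le s^2.\tag{3}$$

*Case $P\in\mathcal L$.* By (3), candidate (a) equals $PA=T_1$.

*Case $P\notin\mathcal L$.* By Lemma 8, every two variables of $h$ outside $P$ lie in a common factor of $T_2$. So all of them lie in a single factor $Q'$. They include $y$ or $z$, so $Q'\ne Q$, and therefore $\mathsf{var}(Q)\subseteq\mathsf{var}(P)$. Thus $A$ and $D_x(P,Q)$ are variable-disjoint. Since $\|A\|>s$, Lemma 9 applied to (3) gives an $s$-dense divisor $W$ of $A$ in $\mathrm{Sub}(D_x(h,Q))$.

As $\|Q'\|\le s$, some monomial $\mu$ of $W$ has $[\mu]_W\,Q'=0$. Since $\mathsf{var}(W)\subseteq\mathsf{var}(Q')$, we also have $[\mu]_W\,T_2=0$. Hence

$$[\mu]_W\,h=[\mu]_W\,T_1=([\mu]_W\,W)\cdot T_1/W,$$

and candidate (b) equals $T_1$. ∎

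### 4.4 The degenerate cases

We complete Theorem 1 with two cases that the main algorithm of [GKL12] excludes by hypothesis.

**The case $\|C\|\le2s^4$.** Any output of Step 5 computes $f$. If there is none, Step 6 succeeds, because every factor of $f$ is $4s^4$-sparse.

**The case that $T_2$ has at most one factor.** Now $h=T+B$, where $T=T_1$ has more than $2s^4$ monomials and $B=T_2$ is $s$-sparse. We find the candidates in three stages.

*(i) A dense coefficient of $T$.* For $w\in\{0,1\}^k$, let $g_w$ be the coefficient of $x_1^{w_1}\cdots x_k^{w_k}$ in $g$, viewed as a polynomial in $x_1,\dots,x_k$. Call $w$ *open* if $h_w$ is neither zero nor an $s$-product. Nonzero coefficients of $s$-products are $s$-products. So prefixes of open strings are open, and every open $w$ has $B_w\ne0$. There are thus at most $s$ open strings of each length, and a breadth-first search lists all their one-bit extensions.

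Choose a longest $w$ with $\|T_w\|>s^3\|B_w\|>0$; the empty string has this property. Then $\delta(T_w,B_w)>s^3$, so $w$ is open by Lemma 7. Also $|w|<n$, since $T_w$ is nonconstant. Both sparsities split additively between $w0$ and $w1$, so one of these extensions $u$ has $\|T_u\|>s^3\|B_u\|$. Maximality forces $B_u=0$. Passing from $T_w$ to $T_u\ne0$ alters at most one factor. Hence the listed string $u$ satisfies

$$h_u=T_u,\qquad \|T_u\|\ge\|T_w\|/s>s^2.$$

*(ii) A list containing the factors of $T$.* Let $\mathcal L'$ consist of the $s$-sparse factors of the nonzero polynomials $[\mu]_W\,h$. Here $W$ ranges over $\mathrm{Sub}(h_v)$ for all listed strings $v$ with $h_v\ne0$, and $\mu$ ranges over the monomials of $W$.

Let $T=AP$ with $P$ a factor. For the string $u$ above, $h_u=A^*P^*$, where $A^*$ and $P^*$ are coefficients of $A$ and $P$. We have $\|P^*\|\le s$, so $\|A^*\|>s$. Lemma 9 gives an $s$-dense $W\in\mathrm{Sub}(h_u)$ dividing $A^*$. Every monomial $\mu$ of $W$ has $[\mu]_W\,A\ne0$, and one of them has $[\mu]_W\,B=0$. For that monomial, $[\mu]_W\,h=P\cdot[\mu]_W\,A\ne0$, so $P\in\mathcal L'$.

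*(iii) Discarding the other entries.* We use the inequality $\|AE\|\ge\|A\|$, valid for multilinear $A$ and any $E\ne0$. It follows by induction on the number of variables. Indeed, let $A=A_1x+A_0$, and let $E_ix^i$ and $E_jx^j$ be the lowest and highest terms of $E$ in $x$. Then $A_0E_i$ and $A_1E_j$ are the coefficients of the distinct powers $x^i$ and $x^{j+1}$ in $AE$.

For $R\in\mathcal L'$ and $x\in\mathsf{var}(R)$, we have

$$D_x(h,R)=D_x(T,R)+D_x(B,R),\qquad\|D_x(B,R)\|\le s^2.$$

If $R\mid T$, the first summand is zero. Otherwise it is a nonzero multiple of $T/P$, where $P$ is the factor of $T$ containing $x$, or $1$ if there is none. It then has more than $2s^3$ monomials. So $R\mid T$ exactly when $D_x(h,R)$ is $s^2$-sparse, which we can test.

Let $T^*$ be the product of the distinct entries, up to scalars, that pass this test. Then $T=cT^*$ for a scalar $c$. Among any $s+1$ monomials of $T^*$, one is absent from $B$, and its coefficient in $h$ determines $c$. This gives $s+1$ candidates for Step 4, one of which is $T_1$. ∎

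## 5 Discussion and Open Problems

The threshold $2s^4$ in Theorem 2 is optimal within a factor of two. For even $s$, let $L_1,\dots,L_8$ be sums of $s/2$ variables each, on disjoint sets, and write $[ij]=L_i-L_j$. Put $a=[12][34]$, $b=[13][24]$ and $c=[14][23]$, so that $a=b-c$. Define $a',b',c'$ in the same way from $L_5,\dots,L_8$. Then

$$ab'-ba'=bc'-cb'$$

gives two different decompositions into coprime $s$-products, and each of the four products has exactly $s^4$ monomials.

Two questions are left by this approach.

- **Sharp bounds for larger top fan-in.** Lemma 7 and Theorem 2 give the exponents 2 and 4 for the three-term and four-term identities considered here. What is the correct exponent for simple minimal identities with $k$ terms?
- **Polynomial time for larger top fan-in.** Lemma 8 works because only one gate survives modulo a factor of the other. Is there a replacement for $\Delta_{xy}$ when several gates survive, leading to a polynomial-time version of [BSV20] over all fields?
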